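\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Absolute Zero: Query Complexity of Multimodal Sampling with Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
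Diffusion at absolute zero (DAZ) replaces the Gaussian smoothing of diffusion models by Moreau envelopes of the potential. We determine how much these envelopes can help in multimodal sampling. For mixtures of three or more strongly log-concave densities on $\R^d$, with arbitrary shapes, sufficiently large condition number $\kappa$, and well-separated modes at distance at least $\delta$, the optimal number of exact proximal evaluations is $\exp(\Theta(d^2\log\kappa/\delta^2))$ up to polynomial factors. The upper bound is attained by a branching, tempered version of DAZ, and the lower bound holds for all algorithms. For fixed $\kappa$, sampling is thus polynomial exactly when $\delta=\Omega(d/\sqrt{\log d})$. In this regime Moreau envelopes are exponentially stronger than gradients, while at $\delta\asymp\sqrt d$ they are exponentially weaker than diffusion scores. Two components, in contrast, can be sampled at polynomial cost already at separation of order $\sqrt d$. For general smooth potentials we show that Moreau envelopes halve the exponent of the query complexity and can do no better.
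\end{abstract}

\section{Introduction}
We study the cost of drawing a sample from a multimodal density
\begin{equation}\label{eq:target}
\pi(x)=\frac1Z e^{-G(x)},\qquad Z=\int_{\R^d}e^{-G(y)}\,dy,
\end{equation}
when the Moreau envelopes $M_G^t$ of the potential are available for all $t>0$. Habring, Falk and Pock \cite{daz} proposed to run Langevin dynamics on $M_G^t$ while decreasing $t$. They observed that $M_G^t$ is the zero-temperature limit of the potentials used in diffusion models \cite{song}, and named the method \emph{diffusion at absolute zero} (DAZ). In this limit the posterior mean (MMSE) denoiser becomes the proximal mapping, that is, the maximum a posteriori (MAP) denoiser.

A one-dimensional experiment in \cite{daz} indicates that DAZ covers separated modes quickly. The available theory gives continuity of the path of densities and ergodicity for each fixed $t$ \cite{daz,dazj}. It does not say whether the advantage persists in high dimension, or whether the MAP denoiser can take the place of the MMSE denoiser. We answer both questions in terms of the number of proximal evaluations.

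Our main result concerns mixtures of $k\ge3$ components whose potentials are $1$-strongly convex and $\kappa$-smooth. Their shapes, weights and locations are unknown, and their modes are at least $\delta$ apart. For fixed $k$, fixed large $\kappa$ and fixed accuracy, the optimal number of evaluations is
\begin{equation}\label{eq:law}
\exp\Big(\Theta\big(\min\{d,\;d^2/\delta^2\}\big)\Big)
\end{equation}
up to polynomial factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:law}). Distant modes are therefore the easy ones. At $\delta\asymp d$ a variant of DAZ has polynomial cost, whereas every method based on $G$ and $\nabla G$ needs $e^{\Omega(d)}$ evaluations. At $\delta\asymp\sqrt d$ every method based on Moreau envelopes needs $e^{\Omega(d)}$ evaluations, whereas diffusion samplers have polynomial cost.

Two further results complete the picture. For well-separated mixtures the obstruction requires three components, since for two the cost is polynomial at separation of order $\sqrt d$ (Theorem~\ref{thm:two}). Without any mixture structure, for $L$-smooth potentials with second moment at most $\sigma^2d$, the optimal cost is $\Theta(L\sigma^2)^{d/4}$ (Theorem~\ref{thm:sqrt}). The corresponding exponent for gradients is $d/2$ to leading order.

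As in the definition of DAZ, a proximal evaluation returns a global minimizer. For nonconvex $G$ this can be expensive, and our upper bounds do not account for that expense. The lower bounds hold even when it is free.

\subsection{Multimodal Sampling and Related Oracle Models}
Moreau envelopes entered Langevin sampling as a tool for nonsmooth convex potentials \cite{pereyra,myula}. For multimodal targets, polynomial guarantees are known for simulated tempering on mixtures of translates of one log-concave density \cite{glr,zhou}, and for annealed Langevin sampling along paths of small action \cite{guo}. Unequal shapes are a known obstacle to tempering \cite{woodard}. Ge, Lee and Risteski \cite[Appendix F]{glr} showed that exponentially many gradient queries can be necessary for a potential close to a mixture of two Gaussians with different variances. The guarantees of \cite{alps} allow unequal shapes but take a starting point near each mode as input. For general smooth potentials, He and Zhang \cite{hezhang} proved that about $(cL\sigma^2/\log(L\sigma^2))^{(d-1)/2}$ gradient queries are needed. Talwar \cite{talwar} gave potentials that are easy to minimize and hard to sample. Our lower bounds must withstand the exact minimization of \emph{every} isotropic convex quadratic perturbation of the potential. We know of no earlier bounds for multimodal sampling in this model.

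Several ingredients come from other work. If $G$ is the indicator function of a finite set, a proximal evaluation is a nearest-neighbor query. Recovering a set from such queries is studied in \cite{pw,blackso,quasi}, and the idea that answers to random queries form a net appears in \cite{pw}. The exponent in \eqref{eq:law} comes from the unequal depths and shapes of the wells, which are absent there. Branching is in the spirit of \cite{winners}, and Lemma~\ref{lem:denoise} starts from the basic inequality of penalized least squares \cite{vdg}. Cutting off the tail of a hidden component follows \cite{glr}, hiding a well among packed balls is used in \cite{hezhang}, and bounds obtained by optimization drive the sampler of \cite{astar}.

\section{Branching Diffusion at Absolute Zero}
Let $G:\R^d\to\R$ be continuous and bounded from below. For $t>0$ put
\[
M_G^t(x)=\min_{y\in\R^d}\Big\{G(y)+\frac1{2t}\|x-y\|^2\Big\},
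\]
and let $\prox_{tG}(x)$ be the set of minimizers. We also put $M_G^0=G$ and $\prox_{0G}(x)=\{x\}$.

A \emph{query} is a pair $(x,t)\in\R^d\times[0,\infty)$. The answer is the lexicographically smallest $p\in\prox_{tG}(x)$, together with $G(p)$ and, if it exists, $\nabla G(p)$. This determines $M_G^t(x)$, and also $\nabla M_G^t(x)$ where it exists. The rule for choosing $p$ plays no role in the proofs.

Given a class of potentials and $\eps\in(0,\frac12)$, let $Q$ be the least number of queries with which a randomized adaptive algorithm can sample every target of the class to total variation (TV) error $\eps$. The algorithm knows the parameters of the class. Let $Q_0$ be the same quantity when only $t=0$ is allowed, that is, for methods that use only $G$ and $\nabla G$.

Throughout, $c,C>0$ are universal constants that may change between occurrences, $C_0$ is a sufficiently large universal constant, and $\poly$ denotes a universal polynomial. Balls $B(x,r)$ are closed. On every subspace we normalize Lebesgue measure by $\int e^{-\|y\|^2/2}dy=1$.

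The method is shown in Algorithm~\ref{algo}. Apply DAZ to the potential $\beta G$, with no smooth part and one step per level, and let both the Moreau parameter and the step size be $t_n/\beta$. Its update is then
\[
X\leftarrow\prox_{t_nG}(X)+\sqrt{2t_n/\beta}\,\xi,\qquad \xi\sim\Nc(0,I).
\]
Our schedule has $t_{n-1}=0.99^2t_n$, so every line of descent in Algorithm~\ref{algo} follows this update with $\beta=2/(0.99^2\theta)$. The changes to DAZ are the choice of $\beta$, the branching, and a final local stage that restores the weights of the modes.

\begin{algorithm}
\caption{Branching DAZ}\label{algo}
\begin{algorithmic}[1]
\State $P_N=\{0\}$
\For{$n=N,\dots,1$}
\State start with an empty pool
\For{$z\in P_n$ and $j=1,\dots,\ell$}
\State draw $\xi\sim\Nc(0,I)$ and add a point of $\prox_{t_nG}(z+\sqrt{\theta t_n}\,\xi)$ to the pool
\EndFor
\State scan the pool in order of increasing $G$, keeping a point if it is farther than $r_n/100$ from all points kept so far
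\State let $P_{n-1}$ consist of the first $k$ kept points, or of all of them if there are fewer
\EndFor
\State \Return $P_0$
\end{algorithmic}
\end{algorithm}

The exponent in \eqref{eq:law} has the following informal explanation. Wells of comparable mass can differ in depth by $\Lambda\approx d\log\kappa$. Under noise of variance $s^2$, their different shapes change the proximal objective by about $s^2d/t^2$. A displacement by $\delta$ changes it by about $\delta^2/t$. For location to outweigh both depth and shape at some $t$, we need $s^2\lesssim\delta^4/(d\Lambda)$. Such noise crosses a distance $\delta$ in a prescribed direction with probability about $\exp(-\delta^2/2s^2)\le\exp(-cd\Lambda/\delta^2)$.

\subsection{Mode Coverage}
This subsection needs neither convexity nor smoothness of the wells.

\begin{ass}\label{ass:growth}
$G$ is continuous, and there is a nonempty set $S$ of at most $k$ points such that $G(y)\ge\frac12\dist(y,S)^2$ for all $y$.
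\end{ass}

\begin{lemma}\label{lem:denoise}
Let Assumption~\ref{ass:growth} hold, let $G(m)\le\Lambda$, and put $b=\min\{\sqrt{2\log(4k)},2\sqrt d\}$. There is a set $\Omega\subset\R^d$ of standard Gaussian measure at least $\frac12$ such that, for all $\theta,t>0$, $s=\sqrt{\theta t}$, $\xi\in\Omega$ and $p\in\prox_{tG}(m+s\xi)$,
\begin{equation}\label{eq:denoise}
\|p-m\|\le s\big(2b+\sqrt{2\Lambda/\theta}\big)+\sqrt{32\theta d},\qquad
G(p)\le2\Lambda+\theta b^2+32\theta d/t .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega$ consist of the $\xi$ with $\|\xi\|\le2\sqrt d$ and $\langle\xi,a-m\rangle\le b\|a-m\|$ for all $a\in S$. The first condition fails with probability at most $\frac14$. If $b=2\sqrt d$, it implies the second. Otherwise the second fails with probability at most $ke^{-b^2/2}=\frac14$.

Comparing the proximal objective at $p$ and at $m$ gives
\[
2tG(p)+\|p-m\|^2\le2t\Lambda+2s\langle\xi,p-m\rangle .
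\]
Choose $a\in S$ with $\|p-a\|\le\sqrt{2G(p)}$. Since $b\le2\sqrt d$,
\[
\langle\xi,p-m\rangle\le2\sqrt d\,\|p-a\|+b\|a-m\|\le4\sqrt{2dG(p)}+b\|p-m\| .
\]
Using $8s\sqrt{2dG(p)}\le tG(p)+32\theta d$ we obtain
\[
tG(p)+\big(\|p-m\|-sb\big)^2\le2t\Lambda+32\theta d+s^2b^2 .
\]
Both terms on the left are nonnegative, and \eqref{eq:denoise} follows.
\end{proof}

\begin{proposition}\label{prop:cover}
Let Assumption~\ref{ass:growth} hold. Put $A=2400^2$, and let $\Lambda,R>0$, $\rho\ge\sqrt{A\Lambda}$ and $\eta\in(0,\frac12)$. With parameters depending only on $d,k,\Lambda,R,\rho,\eta$, Algorithm~\ref{algo} uses $N\le C\log(2+R/\rho)$ levels and at most
\[
Ck^6\,e^{Cd\Lambda/\rho^2}\,N\log(N/\eta)
\]
queries. Each $m\in B(0,R)$ with $G(m)\le\Lambda$ satisfies $\dist(m,P_0)\le\rho$ with probability at least $1-\eta$.
\end{proposition}
\begin{proof}
Let $r_n=0.99^{-n}\rho$, and let $N\ge1$ be minimal with $r_N\ge R$. With $\Phi$ the standard normal distribution function, put
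\[
\theta=\frac{\rho^2}{Ad},\qquad J=\frac{2b+\sqrt{2\Lambda/\theta}}{0.97},\qquad s_n=\frac{r_n}J,\qquad t_n=\frac{s_n^2}\theta,\qquad \ell=\Big\lceil\frac{\log(N/\eta)}{\Phi(-J)}\Big\rceil .
\]
Initially $\dist(m,P_N)\le r_N$. Condition on $P_n$ and suppose that some $z\in P_n$ has $\|z-m\|\le r_n$. It suffices to show that $\dist(m,P_{n-1})\le r_{n-1}$ with probability at least $1-\eta/N$.

Write $z+s_n\xi=m+s_n(\xi+\zeta)$, where $\|\zeta\|\le J$. For $\zeta\ne0$, the Neyman--Pearson lemma shows that the half-space $\{\langle\cdot,\zeta\rangle\le0\}$ has the least $\Nc(\zeta,I)$-measure among sets of $\Nc(0,I)$-measure at least $\frac12$. Hence $\Pb(\xi+\zeta\in\Omega)\ge\Phi(-J)$, and this is clear for $\zeta=0$. With probability at least $1-\eta/N$, the pool therefore contains a point $p$ satisfying \eqref{eq:denoise}.

We have $\sqrt{32\theta d}\le\rho/100$, $32\theta d/t_n\le\theta J^2$ and $2\Lambda+\theta b^2\le\theta J^2$. Thus
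\[
\|p-m\|\le0.98\,r_n,\qquad G(p)\le2\theta J^2 .
\]
Moreover $\sqrt\theta J\le(4\sqrt{\theta d}+\sqrt{2\Lambda})/0.97\le6\rho/\sqrt A$. By Assumption~\ref{ass:growth}, $p$ and all points scanned before it lie within $2\sqrt\theta J\le\rho/200$ of $S$. Suppose $p$ is farther than $r_n/100$ from all points kept before it. Then these points and $p$ are close to distinct elements of $S$, so $p\in P_{n-1}$. Otherwise $p$ is within $r_n/100$ of an earlier kept point, which lies in $P_{n-1}$ for the same reason. In both cases $\dist(m,P_{n-1})\le0.99\,r_n=r_{n-1}$.

The number of queries is at most $Nk\ell$. We have $\Phi(-J)\ge ce^{-0.55J^2}$. The inequality $(x+y)^2\le1.05x^2+21y^2$ gives $0.55J^2\le5\log(4k)+25\Lambda/\theta$, which proves the bound.
\end{proof}

\begin{remark}
Optimality of $p$ was used only in the comparison with $m$. If the proximal problems are solved up to an additive error $\Lambda$ in the objective, Proposition~\ref{prop:cover} still holds for the same points $m$, with $2\Lambda$ in place of $\Lambda$ in the parameters and in the condition on $\rho$.
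\end{remark}

\subsection{Sampling from Mixtures}
Let $\kappa,R\ge2$ and $\delta>0$. Until the end of Section~\ref{sec:lower}, $Q$ and $Q_0$ refer to the following class.

\begin{ass}\label{ass:mix}
$e^{-G}=\sum_ie^{-G_i}$ is a sum of at most $k$ terms, where
\begin{enumerate}
\item each $G_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient;
\item the minimizers $m_i$ of the $G_i$ satisfy $\|m_i\|\le R$ and $\|m_i-m_j\|\ge\delta$ for $i\ne j$.
\end{enumerate}
\end{ass}

The weights are absorbed into the $G_i$. Only $G$ can be queried, not its components. Put
\[
\Lambda=d\log(2\kappa)+2\log(8k/\eps),\qquad c_i=G_i(m_i),\qquad Z_i=\int e^{-G_i},\qquad \pi_i=e^{-G_i}/Z_i .
\]
Our algorithms use only differences of values of $G$, so in their analysis we may assume $\min_ic_i=\log k$. Since $G\ge\min_iG_i-\log k$, Assumption~\ref{ass:growth} then holds with $S=\{m_i\}_i$. One query yields a point $z_*\in\prox_{R^2G}(0)$, and its value satisfies
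\begin{equation}\label{eq:g}
0\le g\coloneqq G(z_*)\le\log k+\tfrac12\le\Lambda .
\end{equation}
All thresholds will be set relative to $g$.

Call $i$ \emph{heavy} if $Z_i\ge\eps Z/(8k)$. From $\kappa^{-d/2}e^{-c_i}\le Z_i\le e^{-c_i}$ we get $Z\ge\kappa^{-d/2}/k$, and hence $G(m_i)\le c_i\le\Lambda$ for heavy $i$. The same Gaussian comparisons give, whenever $c_i\le\Lambda$,
\begin{equation}\label{eq:tail}
\E_{\pi_i}e^{G_i/2}\le e^{c_i/2}(2\kappa)^{d/2}\le e^{\Lambda},\qquad \pi_i(G_i>h)\le e^{\Lambda-h/2}.
\end{equation}
The other components have total weight at most $\eps/8$, so
\begin{equation}\label{eq:mass}
\pi\Big(\bigcup_{i\text{ heavy}}\{G_i\le4\Lambda\}\Big)\ge1-\eps/4 .
\end{equation}

We use the following standard form of log-concave sampling and integration \cite{ak,lv}. Let $K$ be a convex body with $B(z,r)\subset K\subset B(z,r')$, and let $V$ be convex on $K$ with oscillation at most $h$. Given $z,r,r',h$, one can sample the density proportional to $e^{-V}1_K$ to TV error $\eta$, and estimate $\int_Ke^{-V}$ to relative error $\eta$ with probability $1-\eta$, using $\poly(d,r'/r,h,1/\eta)$ evaluations of $e^{-V}1_K$.

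\begin{lemma}\label{lem:local}
Let $\delta^2\ge C_0\Lambda$ and $0\le h\le\delta^2/100$. Put $K_i(h)=\{G\le h\}\cap B(m_i,\delta/4)$.
\begin{enumerate}
\item The $K_i(h)$ partition $\{G\le h\}$, and $\{G_i\le h\}\subset K_i(h)\subset B(m_i,\sqrt{2h})$.
\item $K_i(h)$ is convex. On this set $G$ is convex, $\|\nabla G\|^2\le2\kappa h$, and both $|G-G_i|$ and $\|\nabla G-\nabla G_i\|$ are at most $e^{-\delta^2/16}$.
\item If $h\ge6$ and a point $p\in K_i(h/2)$ is given, then $e^{-G}1_{K_i(h)}$ can be sampled and integrated to accuracy $\eta$, in the above sense, with $\poly(d,\kappa,h,1/\eta)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Assumption~\ref{ass:growth}, from $G\le G_i$ and $G_i\ge\frac12\|\cdot-m_i\|^2$, and from $\sqrt{2h}\le\delta/7$.

Let $\omega_j=e^{G-G_j}$, so that $\sum_j\omega_j=1$. The gradient $\nabla G=\sum_j\omega_j\nabla G_j$ is locally Lipschitz, and almost everywhere
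\begin{equation}\label{eq:hess}
\nabla^2G=\sum_j\omega_j\nabla^2G_j-\Cov_\omega(\nabla G_j)\preceq\kappa I .
\end{equation}
Since $G$ and the $G_j$ are nonnegative, a gradient step with step size $1/\kappa$ shows that $\|\nabla G\|^2\le2\kappa G$ and $\|\nabla G_j\|^2\le2\kappa G_j$ everywhere.

On $B(m_i,\delta/4)$ we have $G_j\ge\log k+\delta^2/4$ for $j\ne i$. Hence $e^{-G_i}\ge e^{-h}-e^{-\delta^2/4}\ge e^{-\delta^2/32}$ on $K_i(h)$. The convex set $D_i=\{G_i\le\delta^2/32\}$ lies in $B(m_i,\delta/4)$, so $K_i(h)=D_i\cap\{G\le h\}$. On $D_i$ we have $0\le G_i-G\le\sum_{j\ne i}e^{G_i-G_j}\le e^{-\delta^2/16}$. Also $G_i\le G_j/8$ and $\omega_j\le e^{-7G_j/8}$ there for $j\neq i$. Therefore
\[
\sum_{j\ne i}\omega_j\|\nabla G_j-\nabla G_i\|^2\le8k\kappa\sup_{s\ge\delta^2/4}se^{-7s/8}\le e^{-\delta^2/8}.
\]
The left side bounds both $\|\nabla G-\nabla G_i\|^2$ and the norm of the covariance in \eqref{eq:hess}. Thus $G$ is convex on $D_i$, and the second claim follows.

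Finally, $K_i(h)=\{G\le h\}\cap B(p,\delta/2)$, so one query evaluates $e^{-G}1_{K_i(h)}$. As $\sqrt G$ is $\sqrt{\kappa/2}$-Lipschitz and $h\ge6$, we have $B(p,\kappa^{-1/2})\subset K_i(h)\subset B(p,2\sqrt{2h})$. The cited result applies.
\end{proof}

Call a finite set $P$ \emph{good} if $\dist(m_i,P)\le\delta/20$ for every heavy $i$.

\begin{lemma}\label{lem:finish}
Let $\delta^2\ge C_0\Lambda$. There is an algorithm that takes a finite set $P$, makes $|P|+\poly(d,\kappa,k,1/\eps)$ queries, and samples $\pi$ to TV error $\eps/2$ whenever $P$ is good.
\end{lemma}
\begin{proof}
For each $z\in P$ compute $p\in\prox_{tG}(z)$ with $t=\delta^2/(800\Lambda)$. If $i$ is heavy and $\|z-m_i\|\le\delta/20$, comparison with $m_i$ gives
\[
G(p)+\|p-z\|^2/(2t)\le2\Lambda .
\]
Hence $\|p-z\|^2\le\delta^2/200$ and $p\in K_i(2\Lambda)$.

Discard the points with $G(p)>g+2\Lambda$, and put $h=g+8\Lambda$. By \eqref{eq:g}, the remaining points lie in $\{G\le h/2\}$. Two of them lie in the same $K_i(h)$ exactly when their distance is at most $\delta/2$. We can thus keep one representative of each set $K_i(h)$ that is hit. If $P$ is good, these sets carry mass at least $1-\eps/4$ by \eqref{eq:mass}. Use Lemma~\ref{lem:local} with $\eta=\eps/(100k)$ to estimate their masses, choose one set in proportion to the estimates, and sample from it. This adds less than $\eps/4$ to the TV error.
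\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:mix}, if $\delta^2\ge C_0\Lambda$, then
\[
Q\le\poly(d,\kappa,k,1/\eps,\log R)\,\exp\Big(\frac{Cd^2\log\kappa}{\delta^2}\Big).
\]
For every $\delta>0$ we also have $Q\le e^{C\Lambda}\log^2R$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:cover} with $\rho=\delta/20$ and $\eta=\eps/(2k)$. The output is good with probability at least $1-\eps/2$, and Lemma~\ref{lem:finish} then gives the sample. Since $\delta^2\ge d$, we have $d\Lambda/\delta^2\le2d^2\log\kappa/\delta^2+2\log(8k/\eps)$. This proves the first bound.

For the second, take $\rho^2=A\Lambda$ and the same $\eta$, and let $U=\bigcup_{z\in P_0}B(z,2\rho)$. With probability at least $1-\eps/2$, the set $U$ contains the union in \eqref{eq:mass}. Its volume is at most $ke^{2\rho^2}$. Propose $y$ uniformly in $U$ and accept it with probability $e^{g-\Lambda-G(y)}\le1$. Since $Z\ge\kappa^{-d/2}/k$, each trial succeeds with probability at least $e^{-C\Lambda}$. After $e^{C\Lambda}$ trials the probability of no success is at most $\eps/4$.
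\end{proof}

\subsection{Mixtures of Two Components}
For two well-separated components the exponential factor can be removed. A single convex well cannot hide another well of comparable mass from linear perturbations of the potential. This follows from a form of Pr\'ekopa's inequality due to Cordero-Erausquin and Klartag \cite[Theorem 8]{cek}. If $\psi_0,\psi_1:\R^d\to\R$ are convex with integrable $e^{-\psi_0}$ and $e^{-\psi_1}$, and $X$ has density proportional to $e^{-\psi_0}$, then their Legendre transforms satisfy
\begin{equation}\label{eq:cek}
\E\big[(\psi_1^*-\psi_0^*)(\nabla\psi_0(X))\big]\ge\log\int e^{-\psi_1}-\log\int e^{-\psi_0}.
\end{equation}

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:mix} with $k=2$ and $\delta^2\ge C_0\kappa\Lambda$, we have $Q\le\poly(d,\kappa,1/\eps,\log R)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:finish} it suffices to find, at polynomial cost, a set that is good with probability $1-\eps/2$. Label the components so that $z_*\in K_1(g)$. Then $\|z_*-m_1\|\le2$ and $c_1\le2$, by \eqref{eq:g} and Lemma~\ref{lem:local}. We output $z_*$ together with the results of the two procedures below. Only the case in which a second component exists and is heavy needs an argument. Put $D=20\sqrt{Ad\Lambda}$.

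\emph{Distant modes.} Run Algorithm~\ref{algo} with $\rho=D/20$ and $\eta=\eps/2$, which has polynomial cost. Apply to its output the first step of the proof of Lemma~\ref{lem:finish}, with $D$ in place of $\delta$. If $\|m_1-m_2\|\ge D$, then with probability at least $1-\eps/2$ this yields a point within $2\sqrt\Lambda\le\delta/20$ of $m_2$.

\emph{Close modes.} Suppose $\|m_1-m_2\|\le D$. Let $X\sim\pi_1$, $Y=\nabla G_1(X)$ and $\Gamma=G_2^*-G_1^*$. Apply \eqref{eq:cek} to $\psi_0=G_1$ and the convex envelope $\psi_1$ of $\min\{G_1,G_2+4\}$, for which $\psi_1^*=\max\{G_1^*,G_2^*-4\}$. The sets $\{G_i\le8\Lambda\}$ are disjoint, so \eqref{eq:tail} gives
\[
\E(\Gamma(Y)-4)_+\ge\log\big[(1-e^{-3\Lambda})(1+e^{-4}\eps/16)\big]\ge c\eps .
\]
The map $\nabla G_i^*$ is $1$-Lipschitz and sends $0$ to $m_i$. Thus $\|\nabla\Gamma(q)\|\le D+2\|q\|$. Since $\Gamma(0)=c_1-c_2\le2$, we get $(\Gamma(Y)-4)_+\le D\|Y\|+\|Y\|^2$. By $\|Y\|^2\le2\kappa G_1(X)$ and \eqref{eq:tail}, the second moment of this quantity is at most $Cd\kappa^2\Lambda^2$. The Cauchy--Schwarz inequality yields
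\[
\Pb(\Gamma(Y)>4)\ge p_0\coloneqq\frac{c\eps^2}{d\kappa^2\Lambda^2}\ge e^{-C\Lambda}.
\]

Choose a universal $C_1\ge8$ with $e^{\Lambda-C_1\Lambda/2}\le p_0/8$. Put $h=g+C_1\Lambda$ and $q_0=\sqrt{2\kappa(C_1+1)\Lambda}$. For large $C_0$, Lemma~\ref{lem:local} and \eqref{eq:tail} show that $\pi$ conditioned on $K_1(h)$ is within $p_0/4$ of $\pi_1$ in TV. Starting from $z_*$, sample $X'$ from this conditional law to error $p_0/4$, and let $q=\nabla G(X')$. With probability at least $p_0/2$ we have $X'\in K_1(h)$ and $\Gamma(\nabla G_1(X'))>4$. On this event $\|q\|\le q_0$ and
\[
\Gamma(q)>4-(D+2q_0+2)e^{-\delta^2/16}>3 .
\]

Now query $p\in\prox_{tG}(z_*+tq)$ with $t=(D+q_0+2)^2$. This point minimizes $G(y)-\langle q,y\rangle+\|y-z_*\|^2/(2t)$. Compare it with $y_2=\nabla G_2^*(q)$, which satisfies $\|y_2-z_*\|^2\le t$. We obtain
\[
\min_{i=1,2}G_i(p)-\langle q,p\rangle\le-G_2^*(q)+\tfrac12+\log2\le-G_2^*(q)+2 .
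\]
The minimum is not attained at $i=1$, because $G_1(p)-\langle q,p\rangle\ge-G_1^*(q)>-G_2^*(q)+3$. Strong convexity of $G_2$ then gives $\|p-y_2\|\le2$. Hence $\|p-m_2\|\le q_0+2\le\delta/20$. Repeating the procedure $\lceil2p_0^{-1}\log(2/\eps)\rceil$ times completes the proof.
\end{proof}

\section{Optimality of Branching DAZ}\label{sec:lower}
Our lower bounds use the following standard coupling argument.

\begin{lemma}\label{lem:hide}
Let $G^v$ be a member of the class with a random index $v$, and let $G^0$ be a fixed potential. Let $T_v$ be a set of mass at least $0.9$ under the target defined by $G^v$. Suppose that every fixed point lies in $T_v$ with probability at most $0.1$, and that every fixed query has different answers for $G^v$ and $G^0$ with probability at most $p_*$. Then sampling to TV error $\eps<\frac12$ requires at least $0.3/p_*$ queries.
\end{lemma}
\begin{proof}
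Run an algorithm with budget $q$ on $G^0$ and on $G^v$ with the same random seed. The queries and the output of the first run are independent of $v$. The two runs agree unless one of these queries has different answers, which has probability at most $qp_*$. The output on $G^v$ therefore lies in $T_v$ with probability at most $0.1+qp_*$. Correctness requires this probability to be at least $0.4$.
\end{proof}

\subsection{A Mode Hidden from All Moreau Envelopes}
We use two deep wells that are thin in complementary directions, and a shallow round well at a random location. The shallow well has almost all of the mass. Unless a query is correlated with its location, one of the deep wells wins the proximal problem, whatever the value of $t$.

Throughout this subsection, $d$ exceeds a universal constant $d_0$, and
\begin{equation}\label{eq:range}
k\ge3,\qquad\kappa\ge10^6,\qquad\sqrt{d\log\kappa}\le\delta\le\kappa^{d/400},\qquad R\ge3\delta .
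\end{equation}
Let $\nu=\lfloor(d-1)/2\rfloor\ge d/3$. Fix an orthogonal decomposition $\R^d=E_0\oplus E_1\oplus E_2$ with $\dim E_1=\dim E_2=\nu$, and let $\Pi_i$ be the projection onto $E_i$. Put $E=E_1\oplus E_2$. For $x\in\R^d$ we write $w=\Pi_1x+\Pi_2x$. Set
\[
\lambda=\kappa/2,\qquad\gamma=\tfrac\nu4\log\kappa,\qquad r=\sqrt{\nu/8}.
\]
Then $\gamma\le\delta^2/8$ and $r\le\sqrt\gamma/5\le\delta/14$.

Fix a unit vector $e_0\in E_0$, and let $a_1=\delta e_0$ and $a_2=-\delta e_0$. Let $a_3=v$ be uniform on the sphere of radius $2\delta$ in $E$. Define
\[
H_i(y)=\|y-a_i\|^2\ \text{ on }a_i+E_i\quad(i=1,2),\qquad
H_3(y)=\gamma+\|y-v\|^2\ \text{ on }E\cap B(v,r),
\]
with value $+\infty$ elsewhere, and put $V_i=M_{H_i}^{1/\lambda}$. By convex duality \cite{rw}, $V_i$ has minimizer $a_i$, has a $\lambda$-Lipschitz gradient, and is strongly convex with modulus $(\frac12+\frac1\lambda)^{-1}\ge\frac32$. The margin by which the third well loses at the query $(x,t)$ is
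\[
\Delta_t(x)=M_{V_3}^t(x)-\min_{i=1,2}M_{V_i}^t(x).
\]

\begin{lemma}\label{lem:margin}
For all $x$ and $t\ge0$, with $u=t+1/\lambda$,
\begin{equation}\label{eq:margin}
2u\Delta_t(x)\ge2u\gamma+2\delta^2+\frac{\|w\|^2}{2(1+2u)}-2r\|w\|-2\langle w,v\rangle .
\end{equation}
Consequently
\[
\Pb\big(\Delta_t(x)\le\gamma/2\big)\le e^{-\nu\gamma/(64\delta^2)},\qquad \Pb\big(\Delta_0(x)\le\gamma/2\big)\le e^{-\nu/16}.
\]
\end{lemma}
\begin{proof}
The semigroup property gives $M_{V_i}^t=M_{H_i}^u$. For $i=1,2$, minimizing a quadratic gives
\[
2uM_{H_i}^u(x)=\|x-a_i\|^2-\frac{\|\Pi_ix\|^2}{1+2u}.
\]
The smaller of these two numbers is at most their average, $\|x\|^2+\delta^2-\|w\|^2/(2+4u)$. For the third well,
\[
2uM_{H_3}^u(x)\ge2u\gamma+\|x-v\|^2-2r\|w-v\|\ge2u\gamma+\|x\|^2-2\langle w,v\rangle+4\delta^2-2r\|w\|-4r\delta .
\]
Subtracting and using $4r\le\delta$ proves \eqref{eq:margin}.

If $\Delta_t(x)\le\gamma/2$, then
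\begin{equation}\label{eq:visible}
2\langle w,v\rangle+2r\|w\|\ge u\gamma+2\delta^2+\frac{\|w\|^2}{2(1+2u)} .
\end{equation}
In particular $w\ne0$. Since $u\gamma+2\delta^2\ge(1+2u)\gamma/2$, the right side is at least $\sqrt\gamma\|w\|$, for every $u$. Hence the cosine of the angle between $w$ and $v$ is at least $\sqrt\gamma/(8\delta)$. If $t=0$, then $2u\le1$, and the right side of \eqref{eq:visible} is at least $2\delta^2+\|w\|^2/4\ge\sqrt2\,\delta\|w\|$. The cosine is then at least $\frac14$.

For a uniform direction in $\R^{2\nu}$ and $0\le a\le\frac12$, the cosine with a fixed vector is at least $a$ with probability at most $e^{-\nu a^2}$ \cite[Lemma 2.2]{ball}. This gives both estimates.
\end{proof}

Exact answers could reveal $v$ through the tail of $e^{-V_3}$. We cancel this tail by a small change to the other two components, so that the target remains an exact mixture. Let
\[
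G^0=-\log(e^{-V_1}+e^{-V_2}),\qquad W=V_3-G^0\ge\Delta_0 .
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\Psi(s)=-\log\big(1-e^{-s}\chi(s-\gamma/4)\big)\ge0$, and define
\[
G_1=V_1+\Psi(W),\qquad G_2=V_2+\Psi(W),\qquad G_3=V_3 .
\]
The resulting mixture is
\begin{equation}\label{eq:Gv}
e^{-G^v}\coloneqq\sum_{i=1}^3e^{-G_i}=e^{-G^0}+\big(1-\chi(W-\gamma/4)\big)e^{-V_3}.
\end{equation}

\begin{lemma}\label{lem:admissible}
$G^v$ satisfies Assumption~\ref{ass:mix}, and its target gives mass at least $0.9$ to $T_v=B(v,\delta)$.
\end{lemma}
\begin{proof}
The function $\Psi$ vanishes for $s\le\gamma/4-1$, and $|\Psi'|+|\Psi''|\le Ce^{-s}$ elsewhere. Thus $|\Psi'(s)|+|\Psi''(s)|\le Ce^{-\gamma/8}e^{-s_+/2}$ for all $s$.

Each $V_i(x)$ is the sum of $\frac\lambda2\|\Pi_0(x-a_i)\|^2$ and a $\lambda$-smooth function of $w$ that is minimized at $0$ or at $v$. Hence $\|\nabla V_3-\nabla V_i\|\le\kappa(\|w\|+2\delta)$. From $W=\log(e^{V_3-V_1}+e^{V_3-V_2})$ we get, almost everywhere,
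\[
\|\nabla W\|+\|\nabla W\|^2+\|\nabla^2W\|\le C\kappa^2(\|w\|+\delta)^2 .
\]
If $\|w\|\ge24\delta$, then \eqref{eq:margin} at $t=0$ gives $W\ge\|w\|^2/4-5\delta\|w\|\ge\|w\|$. Combining these bounds,
\[
\|\nabla(\Psi\circ W)\|+\|\nabla^2(\Psi\circ W)\|\le C\kappa^2\delta^2e^{-\gamma/8}\le C\kappa^{2+d/200-d/96}\le\tfrac12
\]
for $d\ge d_0$. Therefore $G_1$ and $G_2$ are $1$-strongly convex and $\kappa$-smooth, and their minimizers are within $\frac12$ of $a_1$ and $a_2$. The $a_i$ are at least $2\delta$ apart and have norm at most $2\delta$. So Assumption~\ref{ass:mix} holds.

For $i=1,2$ we have $Z_i\le\int e^{-V_i}\le\lambda^{-(d-\nu)/2}$. Next, $V_3(x)\le\frac\lambda2\|\Pi_0x\|^2+H_3(w)$, and a ball of radius $r$ in $E$ has normalized volume $(r^2/2)^\nu/\nu!\ge16^{-\nu}$. Hence $Z_3\ge\lambda^{-(d-2\nu)/2}e^{-\gamma}19^{-\nu}$, and
\[
Z_3/Z_i\ge\big(\kappa^{1/4}/(19\sqrt2)\big)^\nu\ge1.1^\nu .
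\]
The third component thus has weight at least $0.99$. Strong convexity and integration by parts give $\E_{\pi_3}\|X-v\|^2\le\E_{\pi_3}\langle\nabla V_3(X),X-v\rangle=d\le\delta^2/13$. Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For $d\ge d_0$ and parameters satisfying \eqref{eq:range}, the class of Assumption~\ref{ass:mix} has
\[
Q\ge c\exp\Big(\frac{c\,d^2\log\kappa}{\delta^2}\Big),\qquad Q_0\ge c\,e^{cd}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:Gv}, $G^v\le G^0$, with equality on the open set $O=\{W>\gamma/4\}$. Outside $O$ we have $e^{-G^v}\le(e^{\gamma/4}+1)e^{-V_3}$, and so $G^0\ge G^v\ge V_3-\gamma/2$ there.

We claim that a query with $\Delta_t(x)>\gamma/2$ has the same answer for both potentials. For $t=0$ this holds because $x\in O$. For $t>0$, $G\in\{G^0,G^v\}$ and $y\notin O$,
\[
G(y)+\frac{\|x-y\|^2}{2t}\ge M_{V_3}^t(x)-\frac\gamma2>\min_{i=1,2}M_{V_i}^t(x)\ge M_G^t(x).
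\]
All minimizers of both proximal problems therefore lie in $O$, where the potentials agree. This proves the claim.

If a fixed $x$ lies in $T_v$, then $\|w-v\|\le\|v\|/2$, so the cosine of the angle between $w$ and $v$ exceeds $\frac12$. This has probability at most $e^{-\nu/4}\le0.1$. Lemmas~\ref{lem:hide}, \ref{lem:margin} and~\ref{lem:admissible} give $Q\ge0.3\,e^{\nu\gamma/(64\delta^2)}$. Restricted to queries with $t=0$, they give $Q_0\ge0.3\,e^{\nu/16}$.
\end{proof}

The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a universal factor, jointly in $d$, $\kappa$ and $\delta$. The lower bound applies in particular to the original DAZ run on $G$, with any schedule and any step sizes.

\subsection{Relation to Diffusion Models}
\begin{corollary}\label{cor:law}
Fix $k\ge3$, $\kappa\ge10^6$ and $\eps\in(0,\frac12)$, and let $R=d^2$. There are $c',C'>0$, depending only on $k,\kappa,\eps$, such that for all large $d$ and all $0<\delta\le R/3$,
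\[
c'e^{c'\min\{d,\,d^2/\delta^2\}}\le Q\le d^{C'}e^{C'\min\{d,\,d^2/\delta^2\}},\qquad Q_0\ge e^{c'd}.
\]
In particular, $Q$ is polynomially bounded in $d$ if and only if $\delta=\Omega(d/\sqrt{\log d})$.
\end{corollary}
\begin{proof}
Here $\Lambda=\Theta(d)$, so the two parts of Theorem~\ref{thm:upper} give the upper bound. For $\delta^2\ge d\log\kappa$ the lower bounds follow from Theorem~\ref{thm:lower}. Decreasing $\delta$ only enlarges the class.
\end{proof}

The family of potentials in \cite{daz} has the Moreau envelope at temperature zero and the diffusion potential at temperature one. With exact gradients of the latter, diffusion samplers approximate a slightly smoothed target in TV with polynomially many evaluations, assuming only a second moment bound \cite{cll,benton}. Our components are smooth, so the smoothing error is negligible. The cost at temperature one is therefore polynomial on the whole class of Corollary~\ref{cor:law}. On this class the three kinds of access compare as follows.
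\begin{center}
\begin{tabular}{l|ccc}
 & $\delta\lesssim\sqrt d$ & $\delta=d^{\,a}$, $\frac12<a<1$ & $\delta\gtrsim d/\sqrt{\log d}$\\\hline
$G$ and $\nabla G$ & $e^{\Omega(d)}$ & $e^{\Omega(d)}$ & $e^{\Omega(d)}$\\
Moreau envelopes (MAP denoiser) & $e^{\Theta(d)}$ & $e^{\Theta(d^{2-2a})}$ & $\poly(d)$\\
diffusion scores (MMSE denoiser) & $\poly(d)$ & $\poly(d)$ & $\poly(d)$
\end{tabular}
\end{center}

\section{General Smooth Potentials}
We now drop the mixture structure and consider the class studied in \cite{hezhang}.

\begin{ass}\label{ass:smooth}
$\nabla G$ is $L$-Lipschitz, $Z<\infty$, and $\int\|x\|^2\pi(x)\,dx\le\sigma^2d$. We put $\Kc=L\sigma^2$.
\end{ass}

\begin{theorem}\label{thm:sqrt}
Let $\eps=1/100$. For all $d\ge1$ and $\Kc\ge C_0$, the class of Assumption~\ref{ass:smooth} has
\[
(c\Kc)^{d/4}\le Q\le(C\Kc)^{d/4}.
\]
The upper bound uses only one positive Moreau parameter, $t=\sigma/\sqrt L$.
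\end{theorem}
\begin{proof}
Rescaling space maps queries to queries, so let $L=1$. Smoothness gives $Z\ge e^{-G(x)}$ for all $x$, so $G$ is bounded from below. A ball of radius $s$ has volume between $(cs/\sqrt d)^d$ and $(Cs/\sqrt d)^d$.

\emph{Upper bound.} Let $t=\sqrt\Kc$ and $R=\sqrt{200\Kc d}$, so that $\pi(B(0,R))\ge1-\frac1{200}$. Consider the cubes of side $\sqrt t$ that are centered at points $x_j\in\sqrt t\,\mathbb Z^d$ and meet $B(0,R)$. They lie in $B(0,2R)$, so there are at most $(CR/\sqrt{td})^d\le(C\Kc)^{d/4}$ of them. Query $(x_j,t)$ for each. On the $j$th cube,
\[
e^{-G(y)}\le f(y)\coloneqq e^{d/8-M_G^t(x_j)} .
\]
Put $f=0$ outside the cubes. The function $G+\|\cdot-x_j\|^2/(2t)$ is $(1+1/t)$-smooth and has minimum $M_G^t(x_j)$. Hence
\[
e^{-M_G^t(x_j)}\le(1+1/t)^{d/2}\int e^{-G(y)-\|y-x_j\|^2/(2t)}\,dy .
\]
Each cube has volume at most $t^{d/2}$, and $\sum_je^{-\|y-x_j\|^2/(2t)}\le4^d$ for all $y$. Summing over $j$ gives
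\[
\int f\le C^d(1+t)^{d/2}Z\le(C\Kc)^{d/4}Z .
\]
Rejection sampling with envelope $f$ therefore succeeds within $(C\Kc)^{d/4}$ trials with probability at least $1-\frac1{200}$. It returns a sample of $\pi$ conditioned on the union of the cubes.

\emph{Lower bound.} We hide one wide well among many narrow wells of the same depth. Let
\[
R=\tfrac14\sqrt{\Kc d},\qquad r=\alpha\Kc^{1/4}\sqrt d,\qquad h=d\log\Kc,
\]
where $\alpha\ge1$ is a universal constant fixed below. For $C_0$ large in terms of $\alpha$, we have $2\sqrt h\le r/8$ and $r\le R/4$. Let $\Ac$ be a maximal $r$-separated subset of $B(0,R)$, and let $\Ac'=\Ac\cap B(0,R/2)$. The balls of radius $r$ around $\Ac'$ cover $B(0,R/4)$. Volume comparison gives
\[
|\Ac|\le(3R/r)^d\le\Kc^{d/4},\qquad|\Ac'|\ge\big(R/(4r)\big)^d=\big(\Kc^{1/4}/(16\alpha)\big)^d .
\]
Let $\phi(s)=s^2/2$ for $s\le\sqrt h$, and $\phi(s)=h-\frac12(2\sqrt h-s)_+^2$ otherwise. Then $|\phi''|\le1$, $0\le\phi'(s)\le s$ and $\phi(s)\ge\min\{s^2/4,h\}$. Define
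\[
G^0(y)=\phi(\dist(y,\Ac))+\tfrac12(\|y\|-2R)_+^2 .
\]
For $v$ uniform in $\Ac'$, define $G^v$ by the same formula with $\Ac\cup B(v,r/8)$ in place of $\Ac$. The wells are radial, disjoint and contained in $B(0,2R)$, so both potentials have $1$-Lipschitz gradients. They are nonnegative, vanish on $\Ac$, and agree outside $T_v=B(v,r/4)$.

We have $\int_{T_v}e^{-G^v}\ge(c\alpha)^d\Kc^{d/4}$. Treating the wells and their complement separately,
\[
\int\Big(1+\frac{\|y\|^2}{R^2}\Big)e^{-G^0(y)}dy\le5\cdot2^{d/2}|\Ac|+e^{-h}\big(C\sqrt\Kc\big)^d\le C^d\Kc^{d/4}.
\]
For the second term we used $\frac12(\|y\|-2R)^2\ge\|y\|^2/8$ when $\|y\|\ge4R$. Fix $\alpha$ so that the last bound is at most a tenth of $\int_{T_v}e^{-G^v}$. Then the target of $G^v$ gives mass at least $0.9$ to $T_v$. Its second moment is at most $1.1R^2\le\Kc d$, so $G^v$ belongs to the class.

Consider a query $(x,t)$ with $\|x-v\|>2r$. The point of the segment from $v$ to $x$ at distance $2r$ from $v$ lies in $B(0,R)$. It is therefore within $r$ of some $a\in\Ac$, and $\|x-a\|\le\|x-v\|-r$. Thus $a$ is a global minimizer of both potentials and is strictly closer to $x$ than every point of $T_v$. Neither proximal set meets $T_v$, and so the answers agree. This is also clear for $t=0$.

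At most $5^d$ points of $\Ac$ lie within $2r$ of $x$, and the sets $T_v$ are disjoint. Lemma~\ref{lem:hide} applies with $p_*=5^d/|\Ac'|$ and gives $Q\ge(c\Kc)^{d/4}$.
\end{proof}

\section{Conclusion and Future Work}
Successive Moreau envelopes can find distant modes of unknown and unequal shapes at polynomial cost, which gradient methods cannot do. With tempering and branching, DAZ attains the optimal exponent $d^2\log\kappa/\delta^2$ up to a constant factor. The zero-temperature limit does not inherit the general polynomial guarantee of diffusion models, and three log-concave components suffice to show this.

Our constants are large and have not been optimized. It remains open to find the sharp constant in the exponent, to determine the dependence on $\kappa$ for overlapping components, and to treat posteriors $e^{-F-G}$ in which only the prior potential $G$ has an accessible proximal mapping.

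\end{document}
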